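# How Many ε-Subdifferentials Are Needed to Detect Epiconvergence?

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper, lower semicontinuous, convex function of rank at least two (that is, not essentially a function of one variable) on a normed space. We find an explicit threshold $\kappa(f)\in[0,+\infty]$ with the following property: for one fixed $\varepsilon>0$, the inclusion $\partial_\varepsilon f\subseteq \mathrm{Li}\,\partial_\varepsilon f_i$ forces slice convergence of every net $(f_i)$ to $f$, up to additive constants, exactly when $\varepsilon\le\kappa(f)$. The rank assumption cannot be dropped. Under the same assumption, Attouch-Wets convergence of a sequence is equivalent to bounded Hausdorff convergence of the ε-subdifferentials at any one level, together with a normalization. We also answer a question of A. Verona and M. E. Verona.

*Keywords:* convex function, ε-subdifferential, slice convergence, Attouch-Wets convergence, Kuratowski-Painlevé convergence.

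*2020 Mathematics Subject Classification:* 49J45, 49J52, 46N10, 52A41, 54B20.

## 1. Introduction

Attouch's theorem [1] describes Mosco convergence of convex functions on a reflexive space through graph convergence of their subdifferentials. Attouch and Beer [2] extended it to slice convergence in Banach spaces (see also [6]). Later versions use the weak\* topology of the dual ([7], [14]) or replace subdifferentials by slopes ([8], [10], [11]). All of these concern exact subgradients in complete spaces. For arbitrary normed spaces, Verona and Verona [13, Theorem 3.4] proved that slice convergence amounts to graph convergence of the ε-subdifferentials for *every* $\varepsilon>0$, together with a normalization. Their proof rests on an integration formula and uses arbitrarily small levels $\varepsilon$. Approximate subdifferentials were also used in [5] to decide whether two convex functions differ by a constant. We know of no earlier result that deduces slice or Attouch-Wets convergence from graph convergence at one positive level.

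Here we determine which sets of levels are sufficient when the limit $f$ has rank at least two. Theorem 3.5 shows that the lower half of graph convergence, at the levels of a set $E$, implies slice convergence up to constants if and only if $\inf E\le\kappa(f)$. In infinite dimensions, adding the upper half does not move this threshold. Sufficiency holds for nets and sequences. Necessity is proved with nets, and with sequences if the dual is separable. For instance, in dimension at least two, any one level suffices for $\|x\|^2$, exactly the levels $\varepsilon\le1$ suffice for $(1+\|x\|^2)^{1/2}$, and the norm requires levels tending to zero. The integration formula is replaced by a connectedness argument, which is where the rank enters.

The same argument gives, again in rank at least two, a one-level converse of [13, Theorem 4.4] on Attouch-Wets convergence, with no threshold. Finally, we show that the question raised in [13, Section 4] has a positive answer precisely in finite-dimensional spaces.

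## 2. Notation and preliminary results

In this section $Y$ is a real Hausdorff locally convex space; this generality is needed in Section 4. Its dual $Y^*$ carries the strong topology, and $\Gamma(Y)$ is the set of proper, lower semicontinuous, convex functions on $Y$. For $f\in\Gamma(Y)$ with conjugate $f^*$ put, as in [13],
$$d_f(x,p)=f(x)+f^*(p)-\langle p,x\rangle,\qquad \partial_\varepsilon f=\{(x,p)\in Y\times Y^*;\ d_f(x,p)\le\varepsilon\}.$$

The following standard facts are used without comment (see [12], [15]). The function $d_f$ is nonnegative, and convex and lower semicontinuous in each variable. It is finite exactly on $\mathrm{dom} f\times\mathrm{dom} f^*$. If one variable is fixed in its domain, the infimum over the other is $0$. The functions $f$ and $f^*$ are continuous on segments contained in their domains. For $\varepsilon>0$, each point of $\partial_\varepsilon f$ is an endpoint of an open segment, with $x$ fixed, on which $d_f<\varepsilon$.

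For $\varepsilon>0$ and $x\in\mathrm{dom} f$ we have [15, Theorem 2.4.11]
$$\sup_{p\in\partial_\varepsilon f(x)}\langle p,h\rangle=\inf_{t>0}\frac{f(x+th)-f(x)+\varepsilon}{t}.\tag{1}$$

**Definition 2.1.** Let $f\in\Gamma(Y)$.

(1) The *rank* of $f$ is the supremum of the ranks of the finite matrices $(\langle p_j-p_0,x_k-x_0\rangle)_{j,k\ge1}$ with $x_k\in\mathrm{dom} f$ and $p_j\in\mathrm{dom} f^*$.

(2) For $x\in\mathrm{dom} f$ and $p\in\mathrm{dom} f^*$, let
$$\omega_f(x)=\sup_{q\in\mathrm{dom} f^*}d_f(x,q),\qquad \omega'_f(p)=\sup_{y\in\mathrm{dom} f}d_f(y,p).$$

(3) A *cap* of $f$ is a nonempty set $\{f<\ell\}$, where $\ell$ is continuous and affine. Caps of $f^*$ are defined in the same way in $Y^*$.

A function of rank at most one is, on the closed affine hull of its domain, the sum of an affine function and a function of one linear functional. The number $\omega'_f(p)$ is the oscillation of $f-p$ on $\mathrm{dom} f$, and $\omega_f$ has the dual meaning.

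Caps will be used as follows:
$$\text{if } f,g\in\Gamma(Y),\ N \text{ meets every cap of } f, \text{ and } g\le f \text{ on } N, \text{ then } g\le f.\tag{2}$$
Indeed, if $g(x)>f(x)$, some continuous affine $\ell\le g$ satisfies $\ell(x)>f(x)$, and then $g>f$ on the whole cap $\{f<\ell\}$.

**Lemma 2.2.** *Let $f\in\Gamma(Y)$ have rank at least one, and suppose that $\omega_f\le M<\infty$ on a cap $S=\{f<\ell\}$. Then:*

(a) *$\mathrm{dom} f$ is an affine subspace, $\mathrm{dom} f^*$ is not, and $\omega_f$ is unbounded on $\mathrm{dom} f$;*

(b) *$\omega_f(x)+\ell(x)-f(x)\le M$ for all $x\in S$.*

*The same holds with $(f,\omega_f)$ and $(f^*,\omega_f')$ interchanged.*

**Proof.** Let $x\in S$ and $h\in\mathrm{dom} f-x$. For some small $t>0$ we have $x+th\in S$. Both $d_f(x,\cdot)$ and $d_f(x+th,\cdot)$ are then bounded on $\mathrm{dom} f^*$, so $\langle\cdot,h\rangle$ is bounded there. Since $f$ is the supremum of the functions $p-f^*(p)$, it is finite on the line $x+\mathbb Rh$. Thus the convex set $\mathrm{dom} f-x$ is a linear subspace.

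By the rank assumption we can choose $h$ so that $\langle p_1-p_0,h\rangle\ne0$ for some $p_0,p_1\in\mathrm{dom} f^*$. As $\langle\cdot,h\rangle$ is bounded and nonconstant on $\mathrm{dom} f^*$, this set is not affine. Moreover,
$$\omega_f(x+sh)\ge|d_f(x+sh,p_1)-d_f(x+sh,p_0)|\to\infty\quad\text{as }|s|\to\infty.$$
This proves (a), and shows that $S$ meets the line in a bounded open interval. At its endpoints $f=\ell$ and, by continuity, $d_f(\cdot,p)\le M$ for each $p\in\mathrm{dom} f^*$. The affine function $\ell-p+f^*(p)$ is therefore at most $M$ at both endpoints, hence at $x$. This is (b). The dual proof is identical. □

In the next two lemmas, $n\ge2$, $\varepsilon>0$, and $f\in\Gamma(\mathbb R^n)$ is such that $C=\mathrm{dom} f$ and $D=\mathrm{dom} f^*$ have nonempty interiors. We write $d=d_f$ and $G=\partial_0f$. By Minty's theorem [9], [12, Corollary 31.5.1], the map $(x,p)\mapsto x+p$ is a homeomorphism of $G$ onto $\mathbb R^n$.

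**Lemma 2.3.** *If $K,K'$ are closed convex sets and $d\le\varepsilon$ on $K\times K'$, then $G\setminus(K\times K')$ is connected.*

**Proof.** We may assume that both sets are nonempty. Suppose that $K$ contains a line with direction $h$, and take $p\in K'$. Then $f-p$ is bounded above on the line, so $\langle q-p,h\rangle=0$ for all $q\in D$, which is impossible. Hence $K$ contains no line, and likewise neither does $K'$.

Let $R,R'$ be their recession cones. For $x,x'\in K$ and $p,p'\in K'$,
$$|\langle p-p',x-x'\rangle|=|d(x,p')+d(x',p)-d(x,p)-d(x',p')|\le2\varepsilon.$$
Thus $R'\perp(K-K)$, and in particular $R'\perp R$. By [12, Corollary 9.1.2], $K+K'$ is closed with recession cone $R+R'$, and so contains no line.

The support function $\sigma$ of a closed convex set without lines has a domain with nonempty interior. The complement of $K+K'$ is the union of the half-spaces $\{\langle a,\cdot\rangle>\sigma_{K+K'}(a)\}$ with $a\ne0$ in this domain. Two of them meet whenever their normals are not parallel. Since $n\ge2$, the complement is connected. Hence
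$$G_0=\{(x,p)\in G;\ x+p\notin K+K'\}$$
is a connected subset of $G\setminus(K\times K')$. It remains to join any $(x,p)\in G\setminus(K\times K')$ to $G_0$. By symmetry assume $x\notin K$.

The set $A=\{a;\ \langle a,x\rangle>\sigma_K(a)\}$ is nonempty. Moving from one of its points slightly towards the interior of $\mathrm{dom}\,\sigma_K$ shows that it has interior points. We claim that $A\not\subseteq R+R'$. Otherwise each $a=r+r'\in A$ satisfies $\|r\|^2=\langle a,r\rangle\le0$, so $A\subseteq R'$ and $A\perp(K-K)$. Then $K$ is a point, $A$ is an open half-space, and the closed cone $R'$ contains a line. This contradiction proves the claim.

Choose $a\in A\setminus(R+R')$, and define $(x_t,p_t)\in G$ by $x_t+p_t=x+p+ta$ for $t\ge0$. By monotonicity,
$$t\langle a,x_t-x\rangle=\|x_t-x\|^2+\langle p_t-p,x_t-x\rangle\ge0,$$
so $x_t\notin K$ for all $t$. As $a$ is not a recession direction of $K+K'$, this path reaches $G_0$. □

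**Lemma 2.4.** *Let $\varphi:C\to\mathbb R$ and $\psi:D\to\mathbb R$ be lower semicontinuous, and put $\gamma(x,p)=\varphi(x)+\psi(p)-\langle p,x\rangle$. Assume that $\gamma\ge0$ where $d=0$, and that $\gamma\le\varepsilon$ where $d=\varepsilon$. Then $\gamma(\bar x,\bar p)\le d(\bar x,\bar p)$ whenever $\omega_f(\bar x)>\varepsilon$ and $\omega_f'(\bar p)>\varepsilon$.*

**Proof.** The two strict inequalities persist if $\bar x$ and $\bar p$ are moved slightly along segments into $\mathrm{int}\,C$ and $\mathrm{int}\,D$. Along these segments $d$ is continuous and $\gamma$ is lower semicontinuous. We may therefore assume $\bar x\in\mathrm{int}\,C$ and $\bar p\in\mathrm{int}\,D$.

Put $u=f-\varphi$ and $w=\psi-f^*$. Then $\gamma-d=w(p)-u(x)$, and
$$d(x,p)=0\ \Rightarrow\ u(x)\le w(p),\qquad d(x,p)=\varepsilon\ \Rightarrow\ w(p)\le u(x).\tag{3}$$
Fix $c<w(\bar p)$. We must show that $u(\bar x)>c$.

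On $G$ the functions $f(x)$ and $f^*(p)$ are lower semicontinuous and have a continuous sum, so both are continuous. Hence $d(x,p')$ is a continuous function of $((x,p),(x',p'))\in G\times G$, and
$$P=\{(x,p)\in G;\ w(p)>c\}$$
is open in $G$, as are its components. Call a component $U$ *small* if $d(x,p')\le\varepsilon$ for all $(x,p),(x',p')\in U$.

*Step 1: some component of $P$ is not small.* The set $Z=\{x;\ d(x,\bar p)\le\varepsilon\}$ is convex with nonempty interior, and it is compact because $\bar p\in\mathrm{int}\,D$. Its boundary $\mathrm{bd}\,Z$ is therefore connected. A point $x\in\mathrm{int}\,C$ belongs to $\mathrm{bd}\,Z$ exactly when $d(x,\bar p)=\varepsilon$. By (3), the closed set
$$\Sigma=\{(x,p)\in G;\ d(x,\bar p)=\varepsilon\}$$
lies in $P$.

Since $\omega_f'(\bar p)>\varepsilon$, the function $d(\cdot,\bar p)$ takes values on both sides of $\varepsilon$ in $\mathrm{int}\,C$. So there is $(x_1,p_1)\in\Sigma$ with $x_1\in\mathrm{int}\,C$. Let $U$ be its component in $P$, and suppose that $U$ is small.

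The set $T=\Sigma\cap U$ is closed, since $U$ is closed in $P$. It lies in the bounded set $Z\times\partial_\varepsilon f(x_1)$, so it is compact. Let $T_1$ be its projection on the first factor. For $x\in T_1$, the connected set $\{x\}\times\partial f(x)$ lies in $\Sigma$ and meets $U$, so it lies in $T$. Thus $\partial f(x)$ is nonempty and bounded, which means that $x\in\mathrm{int}\,C$ [12, Theorem 23.4]. Hence $T_1$ is a nonempty compact subset of $\mathrm{bd}\,Z$.

It is also open in $\mathrm{bd}\,Z$. Indeed, let $y_k\in\mathrm{bd}\,Z$ tend to $x\in T_1$. For large $k$ we have $y_k\in\mathrm{int}\,C$, and we choose $q_k\in\partial f(y_k)$. The sequence $(y_k,q_k)\in\Sigma$ is bounded, and its cluster points lie in $\{x\}\times\partial f(x)\subseteq U$. So it is eventually in $T$. It follows that $T_1=\mathrm{bd}\,Z$.

Let $x_0\in Z$ satisfy $d(x_0,\bar p)=0$. A line through $x_0$ meets $\mathrm{bd}\,Z$ in points $x_2,x_3$ with $x_3-x_2=\lambda(x_3-x_0)$ and $\lambda>1$. Take $p_3\in\partial f(x_3)$. Since $f-\bar p$ has equal values at $x_2$ and $x_3$,
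$$d(x_2,p_3)=\langle p_3-\bar p,x_3-x_2\rangle=\lambda\langle p_3-\bar p,x_3-x_0\rangle\ge\lambda\varepsilon>\varepsilon.$$
This contradicts the smallness of $U$.

*Step 2: conclusion.* Let $U$ be a component that is not small. Define closed convex sets
$$K=\{x;\ d(x,p')\le\varepsilon\ \text{ for all }(x',p')\in U\},\qquad K'=\{p;\ d(x,p)\le\varepsilon\ \text{ for all }x\in K\}.$$
The second coordinate of every point of $U$, and hence of its closure, lies in $K'$.

Let $(x,p)$ be a boundary point of $U$ in $G$. It is not in $P$, so $u(x)\le w(p)\le c$. By (3), the continuous function $(x',p')\mapsto d(x,p')$ omits the value $\varepsilon$ on the connected set $U$. It takes arbitrarily small values there, so $x\in K$. Thus the boundary of $U$ lies in $K\times K'$.

Since $U$ is not small, it meets $G\setminus(K\times K')$. By Lemma 2.3 it contains this set. Consequently $p\in K'$ for every $(x,p)\in G$. So $K'$ contains $\mathrm{int}\,D$, and hence $D$. It follows that $\omega_f\le\varepsilon$ on $K$, and so $\bar x\notin K$.

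For $q\in\partial f(\bar x)$ we now have $(\bar x,q)\in U$. The function $(x',p')\mapsto d(\bar x,p')$ vanishes at this point and, as $\bar x\notin K$, exceeds $\varepsilon$ somewhere on $U$. It therefore equals $\varepsilon$ at some $(x',p')\in U$, and (3) gives $u(\bar x)\ge w(p')>c$. □

**Proposition 2.5.** *Let $f,g\in\Gamma(Y)$ and $\varepsilon>0$. Assume that $f$ has rank at least two and that $\partial_\varepsilon f\subseteq\partial_\varepsilon g$. Then $d_g(x,p)\le d_f(x,p)$ whenever $\omega_f(x)>\varepsilon$ and $\omega'_f(p)>\varepsilon$.*

**Proof.** After a translation and the subtraction of a linear functional, we may take $(x,p)=(0,0)$. Let $V$ be a finite-dimensional subspace. By (1), the inclusion passes to the restrictions $f|_V$ and $g|_V$. As $V$ increases, $(f|_V)^*(q|_V)$ increases to $f^*(q)$ for every $q$, and similarly for $g$. So the hypotheses on the rank, on $\omega_f(0)$ and on $\omega_f'(0)$ hold for $f|_V$ once $V$ is large, and the conclusion passes to the limit. We may thus assume $Y=\mathbb R^m$.

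Let $L=\mathrm{span}\,\mathrm{dom} f$, $L'=\mathrm{span}\,\mathrm{dom} f^*$ and $W=L\cap L'$. The function $f$ is invariant under translations by $(L')^\perp$, and $f^*$ under translations by $L^\perp$. Hence $L=W\oplus(L')^\perp$ and $L'=W\oplus L^\perp$. It follows that $f|_W$ and $f^*|_W$ are mutually conjugate, and that $d_f(y,q)=d_f(\pi y,\pi q)$ on $L\times L'$, where $\pi$ is the orthogonal projection on $W$. The domains of the two restrictions contain $0$ and span $W$, so they have interior points in $W$. Also $\dim W\ge2$, by the rank assumption.

The inclusion $\partial_\varepsilon f\subseteq\partial_\varepsilon g$ shows that $g$ is finite on $\mathrm{dom} f$ and $g^*$ is finite on $\mathrm{dom} f^*$. Now apply Lemma 2.4 to $f|_W$, taking for $\varphi$ and $\psi$ the restrictions of $g$ and $g^*$. □

## 3. Slice convergence and ε-subdifferentials at prescribed levels

From now on $X$ is a normed space, products carry the box norm, and $B(x,r)$ is a closed ball. Condition (4) of [13, Theorem 3.4] requires $\partial_\varepsilon f=\mathrm{Lim}\,\partial_\varepsilon f_n$ for all $\varepsilon>0$. This section determines how much of that requirement can be discarded.

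For a net of sets, $z\in\mathrm{Li}\,A_i$ means $\mathrm{dist}(z,A_i)\to0$, and $z\in\mathrm{Ls}\,A_i$ means $\liminf\mathrm{dist}(z,A_i)=0$. When these closed sets agree, they are denoted $\mathrm{Lim}\,A_i$. The *upper epi-limit* of a net $(f_i)$ is the function
$$x\mapsto\sup_{r>0}\ \limsup_i\ \inf_{B(x,r)}f_i.$$
The *lower epi-limit* is defined with $\liminf$, and the net *epiconverges* when the two coincide.

We use the slice topology $\tau_S$ only through the following known criterion (see [2, Theorem 3.1], [3, Chapter 8], and [13, Proposition 3.1 and the proof of Theorem 3.7]):

> $f=\tau_S\text{-}\lim f_i$ if and only if the upper epi-limits of $(f_i)$ and $(f_i^*)$ are at most $f$ and $f^*$, respectively.

By Fenchel's inequality, the two nets then epiconverge to $f$ and $f^*$. Following [13], a net $(x_i,p_i)$ is *normalizing* if it converges to some $(x,p)\in\mathrm{dom} f\times\mathrm{dom} f^*$ with $f_i(x_i)\to f(x)$ and $f_i^*(p_i)\to f^*(p)$.

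In infinite dimensions the epi-limits of $(f_i)$ and $(f_i^*)$ need not be conjugate. We call $(\varphi,\psi)\in\Gamma(X)\times\Gamma(X^*)$ a *Fenchel pair* if its *gap* $\gamma(x,p)=\varphi(x)+\psi(p)-\langle p,x\rangle$ is nonnegative.

**Definition 3.1.** For $f\in\Gamma(X)$, the *threshold* of $f$ is
$$\kappa(f)=\min\Big\{\inf_{S\text{ cap of }f}\ \sup_S\omega_f,\ \ \inf_{S\text{ cap of }f^*}\ \sup_S\omega'_f\Big\}\in[0,+\infty].$$

**Lemma 3.2.** *Let $f\in\Gamma(X)$, $\emptyset\ne E\subseteq(0,\infty)$ and $\varepsilon=\inf E$. Assume either that $\varepsilon=0$, or that $f$ has rank at least two and $\varepsilon\le\kappa(f)$. Let $(\varphi,\psi)$ be a Fenchel pair whose gap satisfies $\gamma\le\eta$ on $\partial_\eta f$ for every $\eta\in E$. Then $\varphi=f+c$ and $\psi=f^*-c$ for some $c\in\mathbb R$.*

**Proof.** Since $\varphi^*\le\psi$, it suffices to find $c$ with $\varphi\le f+c$ and $\psi\le f^*-c$. Note also that $d_\varphi\le\gamma$.

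Suppose first that $\varepsilon>0$. Then $\gamma\le\varepsilon$ on $\partial_\varepsilon f$, so $\partial_\varepsilon f\subseteq\partial_\varepsilon\varphi$. Put $N=\{\omega_f>\varepsilon\}$ and $N'=\{\omega_f'>\varepsilon\}$. If a cap $\{f<\ell\}$ missed $N$, Lemma 2.2(b) would give $\omega_f\le\varepsilon-\delta$ on $\{f<\ell-\delta\}$, which is a cap for small $\delta>0$. This contradicts $\varepsilon\le\kappa(f)$. So $N$ meets every cap of $f$, and likewise $N'$ meets every cap of $f^*$.

By Proposition 2.5 there is a real $c$ with $\varphi\le f+c$ on $N$ and $\varphi^*\le f^*-c$ on $N'$. By (2) both inequalities hold everywhere, so $\varphi=f+c$. For $p\in N'$, continuity on segments gives an $x$ with $d_f(x,p)=\varepsilon$. The inequality $\gamma(x,p)\le\varepsilon$ then reads $\psi(p)\le f^*(p)-c$. By (2), this holds on all of $X^*$.

Now suppose that $\varepsilon=0$. We have $\partial_\eta f\subseteq\partial_\eta\varphi$ for $\eta\in E$. Letting $\eta\to0$ in (1) gives $f'(x;h)\le\varphi'(x;h)$ for all $x\in\mathrm{dom} f$ and all $h$. So $\varphi-f$ is nondecreasing in both directions along each segment of $\mathrm{dom} f$, and hence equals a constant $c$ there. Given $p\in\mathrm{dom} f^*$ and $\eta\in E$, choose $x$ with $d_f(x,p)\le\eta$. Then
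$$\psi(p)-f^*(p)+c=\gamma(x,p)-d_f(x,p)\le\eta,$$
and we let $\eta\to0$. □

**Lemma 3.3.** *Let $f,f_i\in\Gamma(X)$ and $\eta>0$. Suppose that $(f_i)$ and $(f_i^*)$ epiconverge to the members of a Fenchel pair with gap $\gamma$. If $\{\gamma<\eta\}=\{d_f<\eta\}$ and $\{\gamma\le\eta\}=\partial_\eta f$, then $\partial_\eta f=\mathrm{Lim}\,\partial_\eta f_i$.*

**Proof.** The upper epi-limits give $\{\gamma<\eta\}\subseteq\mathrm{Li}\,\partial_\eta f_i$, and the lower ones give $\mathrm{Ls}\,\partial_\eta f_i\subseteq\{\gamma\le\eta\}$. Finally, $\{d_f<\eta\}$ is dense in $\partial_\eta f$. □

We need a form of Mazur's classical argument. If $\dim X=\infty$, $F\subseteq X$ is a finite-dimensional subspace and $Q\subseteq X^*$ is finite, there are $v\in X$ and $k\in X^*$ with
$$\|v\|=1,\quad\|k\|\le3,\quad\langle k,v\rangle=1,\quad k|_F=0,\quad\langle q,v\rangle=0\ \ (q\in Q).\tag{4}$$
To see this, add to $Q$ finitely many norm-one functionals whose maximum is at least $\|x\|/2$ for $x\in F$, and take a unit vector $v$ in the common kernel. Then $\|x+v\|\ge\max\{\|x\|/2,1-\|x\|\}\ge1/3$ on $F$, and the Hahn-Banach theorem gives $k$.

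**Lemma 3.4.** *Let $\dim X=\infty$ and let $(\varphi,\psi)$ be a Fenchel pair. There is a net $(f_i)$ in $\Gamma(X)$ such that $(f_i)$ epiconverges to $\varphi$ and $(f_i^*)$ epiconverges to $\psi$. If $X^*$ is separable, a sequence can be chosen.*

**Proof.** Write the continuous affine minorants of $\varphi$ as $a=p_a-\alpha_a$, and those of $\psi$ as $b=\xi_b-\beta_b$, where $p_a\in X^*$ and $\xi_b\in X^{**}$. Put
$$s_a=1+\|p_a\|+|\alpha_a|,\qquad t_b=1+\|\xi_b\|+|\beta_b|.$$
The indices are quadruples $i=(P,Q,\mathcal A,\mathcal B)$ of finite sets, ordered by inclusion. Here $P\subseteq X$ meets $\mathrm{dom}\,\varphi$, $Q\subseteq X^*$, and $\mathcal A,\mathcal B$ consist of such minorants of $\varphi,\psi$.

For $b\in\mathcal B$, Helly's lemma gives $x_b\in X$ that agrees with $\xi_b$ on $Q$ and satisfies $\|x_b\|\le\|\xi_b\|+1$. By (4), choose $v,k$ so that $k$ vanishes on $P$ and at all $x_b$, and $v$ is annihilated by $Q$ and by all $p_a$ with $a\in\mathcal A$. Let $f_i$ be the largest convex function such that
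$$f_i(x)\le\varphi(x)\quad(x\in P),\qquad f_i(x_b+t_bv)\le\beta_b\quad(b\in\mathcal B).$$
It is polyhedral with compact domain. Its conjugate is the maximum of the functions $\langle\cdot,x\rangle-\varphi(x)$ and $\langle\cdot,x_b+t_bv\rangle-\beta_b$. Thus $f_i\le\varphi$ on $P$ and $f_i^*\le\psi$ on $Q$, so the upper epi-limits are at most $\varphi$ and $\psi$.

For $b\in\mathcal B$, the function $f_i^*$ has an affine minorant that equals $b$ on $Q$ and has Lipschitz constant at most $2t_b$. For $a\in\mathcal A$, the function $a-s_ak$ equals $a$ on $P$ and has Lipschitz constant at most $4s_a$. It minorizes $f_i$, because
$$(a-s_ak)(x_b+t_bv)=\langle p_a,x_b\rangle-\alpha_a-s_at_b\le\beta_b.$$
These Lipschitz bounds do not depend on $i$. The lower epi-limits therefore dominate every $a$ and every $b$ respectively, and hence dominate $\varphi$ and $\psi$.

If $X^*$ is separable, so is $X$. It is then enough to let $P$ and $Q$ exhaust countable dense sets, chosen so that the corresponding points of the graphs of $\varphi$ and $\psi$ are dense in those graphs. We let $\mathcal A$ and $\mathcal B$ exhaust countable families with suprema $\varphi$ and $\psi$, which exist by the Lindelöf property. The upper estimates extend by lower semicontinuity of epi-limits, and the lower ones by the Lipschitz bounds. □

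The main result of the paper is the following.

**Theorem 3.5.** *Let $X$ be a normed space, let $f\in\Gamma(X)$ have rank at least two, and let $\emptyset\ne E\subseteq(0,\infty)$. For nets $(f_i)$ in $\Gamma(X)$ consider the condition*
$$\partial_\eta f\subseteq\mathrm{Li}\,\partial_\eta f_i\quad\text{for every }\eta\in E.\tag{5}$$
*Then (i), (ii) and (iii) below are equivalent:*

(i) $\inf E\le\kappa(f)$;

(ii) *for every net satisfying (5) there are real numbers $c_i$ with $f=\tau_S\text{-}\lim(f_i-c_i)$;*

(iii) *every net that satisfies (5) and admits a normalizing net is $\tau_S$-convergent to $f$.*

*If $\dim X=\infty$, they are also equivalent to:*

(iv) *every net that satisfies $\partial_\eta f=\mathrm{Lim}\,\partial_\eta f_i$ for all $\eta\in E$ and admits a normalizing net is $\tau_S$-convergent to $f$.*

*If $X^*$ is separable, nets may be replaced by sequences throughout. If $\inf E=0$, then (ii)–(iv) hold without any assumption on the rank.*

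**Proof.** We first derive (ii) from either hypothesis of Lemma 3.2. Let $(f_i)$ satisfy (5) and fix $\eta_0\in E$. After a translation and the subtraction of a linear functional, we may assume $(0,0)\in\partial_{\eta_0}f$. Choose $(x_i,p_i)\in\partial_{\eta_0}f_i$ tending to $(0,0)$. Passing to a tail, assume $\|x_i\|,\|p_i\|\le1$.

For $g\in\Gamma(X)$, Fenchel duality gives
$$m(g):=\inf_x\,(g(x)+\|x\|)=-\inf_{\|p\|\le1}g^*(p).$$
Both $m(f)$ and $m(f_i)$ are finite. Put $c_i=m(f_i)-m(f)$ and $g_i=f_i-c_i$. Then
$$g_i\ge m(f)-\|\cdot\|\ \text{ on }X,\qquad g_i^*\ge-m(f)\ \text{ on }B(0,1).\tag{6}$$
Since also $g_i(x_i)+g_i^*(p_i)\le\eta_0+1$, the nets $g_i(x_i)$ and $g_i^*(p_i)$ are bounded.

Let $\mathcal U$ be an ultrafilter on the index set that contains all tails, and define
$$\varphi(x)=\sup_{r>0}\lim_{\mathcal U}\inf_{B(x,r)}g_i,\qquad\psi(p)=\sup_{r>0}\lim_{\mathcal U}\inf_{B(p,r)}g_i^*.$$
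These functions are convex and lower semicontinuous, and are less than $+\infty$ at $0$. They never equal $-\infty$, since $g_i\ge p_i-g_i^*(p_i)$ and $g_i^*\ge\langle\cdot,x_i\rangle-g_i(x_i)$. By Fenchel's inequality they form a Fenchel pair, and by (5) its gap is at most $\eta$ on $\partial_\eta f$ for $\eta\in E$. Lemma 3.2 gives $\varphi=f+c$ and $\psi=f^*-c$.

The first inequality in (6) yields $f+c+\|\cdot\|\ge m(f)$, so $c\ge0$. The second yields $f^*-c\ge-m(f)$ on the open unit ball. As $0\in\mathrm{dom} f^*$, the infimum of $f^*$ on that ball is $-m(f)$, so $c\le0$. Thus $(\varphi,\psi)=(f,f^*)$ for every $\mathcal U$. Each upper limit is a limit along some such ultrafilter, so the upper epi-limits of $(g_i)$ and $(g_i^*)$ are at most $f$ and $f^*$. This proves (ii).

Assume (ii), and let $(x_i,p_i)\to(x,p)$ be normalizing. Epiconvergence gives
$$\liminf\,(f_i(x_i)-c_i)\ge f(x),\qquad\liminf\,(f_i^*(p_i)+c_i)\ge f^*(p).$$
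Hence $c_i\to0$, and (iii) follows. Clearly (iii) implies (iv).

Finally, assume that (i) fails. Then there is a cap $S$ of $f$ or of $f^*$, defined by some $\ell$, on which $\omega_f$ or $\omega'_f$ is bounded by a number $M<\inf E$. Accordingly put
$$(\varphi,\psi)=(\max\{f,\ell\},f^*)\quad\text{or}\quad(\varphi,\psi)=(f,\max\{f^*,\ell\}).$$
This is a Fenchel pair different from $(f,f^*)$. By Lemma 2.2(b), at each point either $\gamma=d_f$ or $d_f\le\gamma\le M$. By Lemma 2.2(a), $S$ is not the whole domain, so there is $(x,p)\in\mathrm{dom} f\times\mathrm{dom} f^*$ with $\varphi(x)=f(x)$ and $\psi(p)=f^*(p)$.

If $\dim X=\infty$, take the net or sequence of Lemma 3.4. By Lemma 3.3 it satisfies $\partial_\eta f=\mathrm{Lim}\,\partial_\eta f_i$ for all $\eta\in E$. Epiconvergence at $x$ and $p$ provides a normalizing net. As $(\varphi,\psi)\ne(f,f^*)$, the net is not $\tau_S$-convergent to $f$. So (iv) fails.

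If $\dim X<\infty$, we may assume by symmetry that $S$ is a cap of $f$. The constant sequence $f_n=\varphi\ne f$ satisfies (5), since $d_\varphi\le\gamma$. As $\mathrm{dom} f$ is affine, there is $q\in\partial f(x)$. From $\varphi\ge f$ and $\varphi(x)=f(x)$ we get $\varphi^*(q)=f^*(q)$. The constant sequence $(x,q)$ is thus normalizing, and (iii) fails. □

**Corollary 3.6.** *Let $f\in\Gamma(X)$ have rank at least two, and fix a real number $\varepsilon$ with $0<\varepsilon\le\kappa(f)$. For a net or sequence $(f_i)$ in $\Gamma(X)$, the following are equivalent:*

(a) $\partial_\varepsilon f\subseteq\mathrm{Li}\,\partial_\varepsilon f_i$;

(b) *$\partial_\eta f=\mathrm{Lim}\,\partial_\eta f_i$ for every $\eta>0$;*

(c) *$f=\tau_S\text{-}\lim(f_i-c_i)$ for some real numbers $c_i$.*

*Moreover, $f=\tau_S\text{-}\lim f_i$ if and only if (a) holds and there is a normalizing net.*

**Proof.** Apply Theorem 3.5 with $E=\{\varepsilon\}$, and Lemma 3.3 with the pair $(f,f^*)$. Slice convergence provides a normalizing net by epiconvergence. □

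**Example 3.7.** Let $\dim X\ge2$. By Lemma 2.2(a), a function of positive rank has $\kappa(f)=\infty$ unless exactly one of $\mathrm{dom} f$ and $\mathrm{dom} f^*$ is affine. So any one level suffices for $\|x\|^s$ with $s>1$, or for the indicator function of an orthant in $\mathbb R^n$, $n\ge2$.

Next let $f(x)=(a^2+\|x\|^2)^{1/2}$ with $a\ge0$. The domain of $f^*$ is the dual unit ball, where $f^*(p)=-a(1-\|p\|^2)^{1/2}$. Hence $\omega_f(x)=f(x)+\|x\|\ge a$, and $\omega'_f$ is unbounded on every cap of $f^*$ by Lemma 2.2(a). The caps $\{f<a+\delta\}$ show that $\kappa(f)=a$. Thus every threshold in $[0,+\infty]$ occurs. The case $a=0$ shows that a set $E$ of levels works for all $f\in\Gamma(X)$ if and only if $\inf E=0$.

The next example shows that the rank assumption cannot be omitted.

**Example 3.8.** Let $0\ne a\in X^*$ and $\varepsilon>0$, and write $s=\langle a,x\rangle$. Let $f$ be the indicator function of $\{s\ge0\}$, so that $f^*$ is the indicator function of $\{-ta;\ t\ge0\}$. Then $f$ has rank one, $\kappa(f)=\infty$, and $d_f(x,-ta)=st$. On the same domains define
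$$\varphi(x)=\frac{\varepsilon}{2(1+s)},\qquad\psi(-ta)=-\frac{\varepsilon t}{2(t+\varepsilon)}.$$
Both functions are convex, and their gap is
$$\gamma=\theta\varepsilon+(1-\theta)st,\qquad\text{where }\ \theta=\frac{\varepsilon}{2(1+s)(t+\varepsilon)}\in(0,\tfrac12].$$
So $(\varphi,\psi)$ is a Fenchel pair, and $\gamma-\varepsilon$ has the sign of $d_f-\varepsilon$. The constant sequence $f_n=\varphi$ violates (ii) for $E=\{\varepsilon\}$.

If $\dim X=\infty$, add opposite constants to $\varphi$ and $\psi$ so that both vanish at a point where $st=\varepsilon$. Lemmas 3.4 and 3.3 then show that (iv) fails as well.

**Remark 3.9.** Lemma 3.3(2) of [13] states that, for a given $\varepsilon$, the inclusion $\partial_\varepsilon f\subseteq\mathrm{Li}\,\partial_\varepsilon f_n$ implies $\partial_\varepsilon f=\mathrm{Lim}\,\partial_\varepsilon f_n$. For a single level this needs a hypothesis such as that of Corollary 3.6. If $f=\|\cdot\|$ and $f_n=\max\{f,\varepsilon/2\}$, the inclusion holds, but $(x,0)\in\partial_\varepsilon f_n\setminus\partial_\varepsilon f$ when $\|x\|=3\varepsilon/2$. Theorem 3.4 of [13] is unaffected, since all levels are available there.

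## 4. Attouch-Wets convergence and ε-subdifferentials at one level

Let $e_\rho(A,A')$ be the supremum of $\mathrm{dist}(z,A')$ over $z\in A$ with $\|z\|\le\rho$, and put
$$\mathrm{haus}_\rho(A,A')=\max\{e_\rho(A,A'),e_\rho(A',A)\}.$$
We write $f=\tau_{AW}\text{-}\lim f_n$ if $\mathrm{haus}_\rho(\mathrm{epi} f_n,\mathrm{epi} f)\to0$ for all $\rho>0$. This implies slice convergence [3]. By [13, Theorem 4.4], it also implies $\mathrm{haus}_\rho(\partial_\varepsilon f_n,\partial_\varepsilon f)\to0$ for all $\varepsilon,\rho>0$. We prove a converse by applying Section 2 in an ultrapower.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The ultrapower $X_{\mathcal U}$ consists of the bounded sequences $\tilde x=(x_n)$ modulo those that tend to $0$ along $\mathcal U$. The pairing $\langle\tilde p,\tilde x\rangle=\lim_{\mathcal U}\langle p_n,x_n\rangle$ puts $X_{\mathcal U}$ and $(X^*)_{\mathcal U}$ in separating duality. We give $X_{\mathcal U}$ the corresponding weak topology.

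**Lemma 4.1.** *Let $g_n\in\Gamma(X)$. Assume that $g_n(a_n)$ and $g_n^*(b_n)$ are bounded above for some bounded sequences $(a_n)$ and $(b_n)$. Then the functions*
$$\Phi(\tilde x)=\sup_{r>0}\lim_{\mathcal U}\inf_{B(x_n,r)}g_n,\qquad\Psi(\tilde p)=\sup_{r>0}\lim_{\mathcal U}\inf_{B(p_n,r)}g_n^*$$
*are proper and conjugate to each other.*

**Proof.** We have $g_n\ge b_n-g_n^*(b_n)$ and $g_n^*\ge\langle\cdot,a_n\rangle-g_n(a_n)$. So $\Phi$ and $\Psi$ are proper, and Fenchel's inequality gives $\Phi(\tilde x)+\Psi(\tilde p)\ge\langle\tilde p,\tilde x\rangle$.

Let $t<\Phi(\tilde x)$. There is $r>0$ such that $g_n\ge t$ on $B(x_n,r)$ for $\mathcal U$-almost all $n$. Outside this ball we use the affine minorant above. For a large $\lambda$ independent of $n$, this gives
$$t\le\inf_x\,(g_n(x)+\lambda\|x-x_n\|)=\sup_{\|p\|\le\lambda}(\langle p,x_n\rangle-g_n^*(p)),$$
where the equality is Fenchel duality. Choosing $p_n$ that attains the supremum within $1/n$, we obtain $\langle\tilde p,\tilde x\rangle-\Psi(\tilde p)\ge t$. So $\Phi$ is the conjugate of $\Psi$.

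The other assertion follows in the same way from the identity
$$\inf_p\,(g_n^*(p)+\lambda\|p-p_n\|)=\sup_{\|x\|\le\lambda}(\langle p_n,x\rangle-g_n(x)),$$
which holds by Fenchel duality when $\lambda>\|a_n\|$. □

**Lemma 4.2.** *Let $Y$ be a Hausdorff locally convex space, $f,g\in\Gamma(Y)$ and $\varepsilon>0$. If $f$ has rank at least two and $\partial_\varepsilon f=\partial_\varepsilon g$, then $g=f+c$ for some $c\in\mathbb R$.*

**Proof.** The set $\partial_\varepsilon f$ determines both domains, the rank, and the sets $N=\{\omega_f>\varepsilon\}$ and $N'=\{\omega_f'>\varepsilon\}$. These are therefore the same for $g$. By Lemma 2.2(a), $N$ is nonempty, and hence so is $N'$. Proposition 2.5, used in both directions, gives $c$ with $g=f+c$ on $N$ and $g^*=f^*-c$ on $N'$.

We use Lemma 2.2(a) again. If $\mathrm{dom} f$ is not affine, $N$ meets all caps of $f$ and of $g$. If it is affine, $N'$ meets all caps of $f^*$ and of $g^*$. In either case (2) completes the proof. □

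**Theorem 4.3.** *Let $f,f_n\in\Gamma(X)$, where $f$ has rank at least two, and fix $\varepsilon>0$. Then $f=\tau_{AW}\text{-}\lim f_n$ if and only if there is a normalizing sequence and $\mathrm{haus}_\rho(\partial_\varepsilon f_n,\partial_\varepsilon f)\to0$ for every $\rho>0$.*

**Proof.** Necessity follows from the facts recalled above. For sufficiency, suppose that $\mathrm{haus}_\rho(\mathrm{epi} f_n,\mathrm{epi} f)>\delta>0$ for some $\rho$ and all $n$ in an infinite set. Choose a free ultrafilter $\mathcal U$ containing this set.

The normalizing sequence allows us to apply Lemma 4.1 to $(f_n)$, which gives a function $\Phi$. The constant sequence $(f)$ gives a function $\Phi_0$. On constant sequences, $\Phi_0$ and $\Phi_0^*$ agree with $f$ and $f^*$, so $\Phi_0$ has rank at least two.

Let $d_\Phi(\tilde x,\tilde p)<\varepsilon$. For small $r>0$ and $\mathcal U$-almost all $n$, there is a point of $\partial_\varepsilon f_n$ within $r$ of $(x_n,p_n)$. By hypothesis there is then a point of $\partial_\varepsilon f$ within $2r$. Passing to the limit along $\mathcal U$ and letting $r\to0$, we get $d_{\Phi_0}(\tilde x,\tilde p)\le\varepsilon$. Approximation along segments and lower semicontinuity now give $\partial_\varepsilon\Phi\subseteq\partial_\varepsilon\Phi_0$. The opposite inclusion is proved in the same way.

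By Lemma 4.2, $\Phi=\Phi_0+c$. At the limit $(x,p)$ of the normalizing sequence we have $\Phi(x)\le\Phi_0(x)$ and $\Phi^*(p)\le\Phi_0^*(p)$, so $c=0$.

Suppose that, for $\mathcal U$-almost all $n$, some $(x_n,t_n)\in\mathrm{epi} f_n$ of norm at most $\rho$ has distance more than $\delta$ from $\mathrm{epi} f$. Then $f>t_n+\delta$ on $B(x_n,\delta)$. With $t=\lim_{\mathcal U}t_n$ we obtain $\Phi(\tilde x)\le t$ and $\Phi_0(\tilde x)\ge t+\delta$, a contradiction. The remaining case, with the two epigraphs interchanged, is excluded in the same way. □

The rank assumption in Theorem 4.3 comes from our method, and we do not claim that it is necessary there.

Our last result concerns the sets $\Delta_\varepsilon(f)=\{(x,f(x),p);\ (x,p)\in\partial_\varepsilon f\}$. Extending a theorem of Beer and Théra [4], it is shown in [13, Theorem 4.3] that $f=\tau_{AW}\text{-}\lim f_n$ if and only if
$$\limsup_n e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\le\varepsilon$$
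for every $\varepsilon>0$ and all large $\rho$. The question following that theorem asks whether the bound $\varepsilon$ can be replaced by $0$.

**Theorem 4.4.** *The replacement is possible if and only if $\dim X<\infty$. More precisely:*

(a) *If $\dim X<\infty$ and $f=\tau_{AW}\text{-}\lim f_n$, then $e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\to0$ for all $\varepsilon,\rho>0$.*

(b) *If $\dim X=\infty$, there are $f,f_n\in\Gamma(X)$ with $f=\tau_{AW}\text{-}\lim f_n$ and*
$$e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\ge\min\{\varepsilon,1/3\}\quad\text{for all }n\ge1,\ \varepsilon>0,\ \rho\ge1+\varepsilon.$$

**Proof.** (a) By [13, Theorem 3.7(1)], slice convergence implies $\Delta_\varepsilon(f)\subseteq\mathrm{Li}\,\Delta_\varepsilon(f_n)$. So the 1-Lipschitz functions $\mathrm{dist}(\cdot,\Delta_\varepsilon(f_n))$ tend to $0$ pointwise on $\Delta_\varepsilon(f)$. The convergence is uniform on bounded subsets, since these are totally bounded.

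(b) Repeated use of (4) gives a biorthogonal system $(v_j,k_j)_{j\ge1}$ with $\|v_j\|=1$ and $\|k_j\|\le3$. Define
$$f(x)=\sup_{j\ge1}\,j\max\{\langle k_j,x\rangle-1,0\}.$$
Let $f_n(x)=f(x)$ if $\langle k_j,x\rangle\le1$ for all $j>n$, and $f_n(x)=+\infty$ otherwise.

Clearly $\mathrm{epi} f_n\subseteq\mathrm{epi} f$. If $(x,t)\in\mathrm{epi} f$ has norm at most $\rho$, then $\langle k_j,x\rangle\le1+\rho/j$ for all $j$, and so $((1+\rho/n)^{-1}x,t)\in\mathrm{epi} f_n$. Hence $\mathrm{haus}_\rho(\mathrm{epi} f_n,\mathrm{epi} f)\le\rho^2/n$.

Now let $m=n+1$ and $x=(1+\varepsilon/m)v_m$. Since $f(x)=\varepsilon$ and $\min f=0$, the triple $(x,\varepsilon,0)$ belongs to $\Delta_\varepsilon(f)$, and its norm is at most $1+\varepsilon$. If $\|y-x\|\le1/3$, then $\langle k_j,y\rangle\le1$ for all $j\ne m$, so $f_n(y)\in\{0,+\infty\}$. The distance from $(x,\varepsilon,0)$ to $\Delta_\varepsilon(f_n)$ is therefore at least $\min\{\varepsilon,1/3\}$. □

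In particular, for $\varepsilon\le1/3$ the bound in [13, Theorem 4.3] is attained in every infinite-dimensional normed space.
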